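# To Attack Is to Learn: A Sharp Threshold for Admitting Fake Clients to Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many fake clients an attacker needs to defeat the admission step of a federated learning (FL) system. A server admits $n$ of $n+k$ identities, of which $k\ge 2n$ are fake. It decides from one report per identity, a model class containing the benign report distribution, and some trusted reports. The attacker sees neither the benign reports nor the trusted ones. For every model class with sublinear log-loss regret, given enough benign and trusted reports (a number independent of $k$), we prove matching bounds on the fraction of benign clients displaced. This fraction is essentially the probability that the attacker's excess log-loss on a fresh benign report is below $\log(k/n)$. The defense knows nothing about the attacker, and no server can do substantially better, even one that knows the true distribution. If reports have independent coordinates, one trusted report gives the same threshold up to a term sublinear in the dimension. These two defenses use exhaustive search. For sub-Gaussian reports in high dimension, we also give a polynomial-time rule with a narrower guarantee.

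## 1 Introduction

Robust aggregation rules for federated learning, such as Krum [2] and the coordinate-wise median [3], assume that most clients are benign. In an open system identities are cheap [5], and an attacker can register as many fake clients as it can afford [7]. Theory for a malicious majority usually allows the adversary to know the benign distribution exactly. It then finds errors that do not vanish as benign clients are added [9, 10].

Li, Sun and Zheng [1] pointed out that a real attacker has to acquire this knowledge. Their attacker starts with a few hundred samples, learns an approximation $\widetilde P$ of the benign distribution from the server's broadcasts, and uses $\widetilde P$ to simulate benign clients. They bound the attacker's loss from an inaccurate $\widetilde P$ when the server uses plain averaging. This shows that accurate distribution learning is enough for a strong attack. A defender needs the converse. Must an attacker learn the distribution, and to what extent can more identities compensate for less knowledge?

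We answer both questions for a server that admits clients before it broadcasts anything. The answer is an exchange rate. When the attacker's excess log-loss is concentrated, the number of fake clients that the best admission rule withstands is, to first order in the exponent,

$$k\approx n\exp\big(\mathrm{KL}(P\,\|\,\widetilde P)\big),$$

where $P$ is the distribution of a benign report. The defense follows one principle: *admit the clients whose removal makes the server's trusted data hardest to predict.*

**Our contributions.** First, for any model class with a log-loss regret bound and enough benign and trusted reports, we give an admission rule for which every successful attack yields a distribution learner (Theorem 1). Second, we show that the resulting threshold is optimal (Theorem 2). Third, for reports with independent coordinates, we show that one trusted report suffices (Theorem 3). With one trusted report, collaboration above the threshold adds almost nothing to that report and the attacker's knowledge (Theorem 4). For i.i.d. coordinate models, this gives an all-or-nothing transition (Corollary 5). Fourth, we give a quadratic-time rule for sub-Gaussian reports. In a Gaussian model of dimension much larger than $m^2\log k$, it admits every benign client and only about $m$ identities of an attacker whose knowledge amounts to $m$ reports (Theorem 6).

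## 2 Related Work

**Fake clients and malicious majorities.** FLTrust [4] scores updates against a trusted root dataset, and FoolsGold [6] penalizes updates that resemble each other. A recent empirical study [8] finds that content-based defenses fail when the attacker controls both the number and the content of its identities. Our results say when such a failure is avoidable. List-decodable and semi-verified learning [9, 10] tolerate any constant benign fraction against an adversary who knows $P$. That adversary has zero excess log-loss, which is one endpoint of our trade-off.

**Attackers with limited data.** The closest antecedent is the bound of Simmons [11] and its extension by Maurer [12]. An opponent can forge an authenticated message with probability at least $e^{-I}$, where $I$ is a conditional mutual information with the key. The lower bound in Theorem 2 is the analogue in our setting. Our main contribution is the matching defense, which has no key and does not know the opponent's side information. El-Yaniv and Nisenson [15] and Mor et al. [13] study games in which a single source is accepted or rejected. Sample amplification [14] asks how far a dataset can be enlarged without detection. In our problem the server must instead extract the genuine reports from a pool dominated by forgeries. We know of no earlier matching bounds for it.

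**Techniques.** Our predictor is a batched form of Soft-Bayes [16], which is also Newton's predictive recursion [17]. We use the PAC-Bayes change of measure [18] and the soft-covering argument [21]. Using reverse hypercontractivity [19] to turn a small success probability into a large one follows Liu, van Handel and Verdú [20]. Rule 3 combines the idea of FoolsGold with inner-product estimates like those in [22].

## 3 Approach Overview

**Federated learning with admission.** There are $N=n+k$ identities, where $k\ge 2n$. A uniformly random set $H\subset[N]$ of size $n$ is benign. Before training, each identity $i$ sends a *report* $x_i$ from a finite set $\mathcal X$, such as a quantized gradient or a batch of samples. Benign reports are i.i.d. from an unknown distribution $P$ in a class $\mathcal P$. The server knows $n$ and holds secret *root reports*, also i.i.d. from $P$. It admits a set $\widehat S$ of size $n$. Its error is

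$$\mathrm{err}=|\widehat S\setminus H|/n=|H\setminus\widehat S|/n .$$

Lower-case letters denote probability mass functions, and logarithms are natural.

**Threat model.** One attacker controls all $k$ fake identities, knows the server's algorithm, and has unlimited computation. It chooses its reports $F=(x_i)_{i\notin H}$ without seeing the benign or root reports.

Some of our results hold for every fixed pair $(P,F)$. For the others, we model the attacker's knowledge by a random variable $W$, which may include its own data, public data and earlier broadcasts. The joint law of $(P,W)$ is arbitrary and unknown to the server. Given $(P,W)$, the benign and root reports are i.i.d. from $P$, and $F$ is a randomized function of $(W,H)$. For a fresh report $X\sim P$, define

$$\widetilde P=\mathbb E[P\mid W],\qquad \iota=\log\frac{p(X)}{\widetilde p(X)},\qquad \Psi(t)=\Pr[\iota\le t].$$

Thus $\widetilde P$ is the best distribution the attacker can learn, $\iota$ is its excess log-loss, and $\mathbb E\,\iota=\mathbb E\,\mathrm{KL}(P\|\widetilde P)$.

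**Admission framework.** The defense has three phases.

- **Reporting:** All identities report before anything is broadcast.
- **Admission:** For each candidate set $S$ of size $n$, the server trains a predictor on the reports *outside* $S$. It admits the set whose predictor does worst on the root reports.
- **Training:** Only admitted identities take part.

If training uses data independent of the reports, any guarantee for $n$ clients with a fraction $\mathrm{err}$ of Byzantine ones applies to the last phase. What the attacker learns from later broadcasts cannot win it more identities.

## 4 Admission Rules

### 4.1 Learning from a contaminated pool

We need the class to be learnable under log-loss.

**Assumption 1.** *The server has an integer $s\ge1$, a number $R\ge0$, and a probability measure $\pi$ on distributions over $\mathcal X$ such that $\int p'(x)\,\pi(dP')>0$ for all $x$, and*

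$$\int\prod_{j=1}^s p'(y_j)\,\pi(dP')\ \ge\ e^{-R}\prod_{j=1}^s p(y_j)\qquad\text{for all }P\in\mathcal P,\ y_1,\dots,y_s\in\mathcal X .$$

The measure $\pi$ is a design choice and need not be the law of $P$. A finite class has $R=\log(|\mathcal P|+1)$. For all product distributions on $\Sigma^d$, uniform priors on the marginals give the standard bound $R=d(|\Sigma|-1)\log(s+1)$. Mixtures of $G$ such products have $R\le Gd|\Sigma|\log(s+1)$, which covers heterogeneous clients drawn at random from $G$ groups. In each case $R/s\to0$ as $s$ grows.

Given batches $A_1,\dots,A_T$ of $b$ reports each, put $\lambda=s/(T+s)$ and $w_1=\pi$. Define

$$q_j(x)=\int p'(x)\,w_j(dP'),\qquad w_{j+1}(dP')=\Big(1-\lambda+\frac\lambda b\sum_{x\in A_j}\frac{p'(x)}{q_j(x)}\Big)w_j(dP'). \tag{1}$$

Each $w_j$ is a probability measure. Each $q_j$ is positive and depends only on earlier batches. Write $c_b=\lambda e^{-1-R/s}/b$.

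An index array $\omega\in[N]^{T\times b}$ selects $T$ batches from the pool, and $q^\omega_j$ denotes the resulting predictors. Let $\nu$ be uniform on all arrays. For $|S|=n$, let $\nu_S$ be uniform on the arrays that avoid $S$. Then

$$\nu_S(\omega)\le(N/k)^{Tb}\nu(\omega)\le e^{\kappa}\nu(\omega),\qquad \kappa=Tbn/k. \tag{2}$$

Under $\nu_H$, the predictors depend on the fake reports alone.

### 4.2 A rule for general models

**Rule 1.** Let $1/\epsilon\ge2$ be an integer. Set $T=2s/\epsilon$, $b=\lceil k/(\epsilon n)\rceil$ and $r=7s/\epsilon^4$.

1. Run (1) on $T$ root reports, with batches of size one. Let $\widehat p$ be one of the $T$ predictors, chosen uniformly.
2. Define $\phi_\omega(x)=\frac1T\sum_{j=1}^T\mathbf 1\{q_j^\omega(x)\ge\epsilon c_b\,\widehat p(x)\}$.
3. Using $r$ further root reports $V_1,\dots,V_r$, admit a set $S$ of size $n$ that minimizes

$$\mathrm{score}(S)=\mathbb E_{\omega\sim\nu_S}\,\frac1r\sum_{l=1}^r\phi_\omega(V_l).$$

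The rule uses $T+r\le 8s/\epsilon^4$ root reports.

### 4.3 A rule with one root report

**Assumption 2.** *$\mathcal X=\Sigma^d$ with $|\Sigma|\ge2$, and every $P\in\mathcal P$ is a product distribution.*

This holds, for example, when a report consists of $d$ independent local samples. Fix an integer $f$ with $s\le f\le n$, and fix $\delta\in(0,1/2]$. Put

$$u=s\log\frac{e^5n}{f}+\log\frac{2(s+1)}{\delta},\qquad a=1+\log|\Sigma|,\qquad \Delta=\frac Rs+7a\sqrt{du}.$$

Suppose $u\le d$, and let $\alpha=\frac12\sqrt{u/d}$. Let $K$ be the Markov kernel that replaces each coordinate by a uniform symbol, independently with probability $\gamma=2\alpha/(1+\alpha)$.

**Rule 2.** Set $T=s$ and $b=\lceil k/n\rceil$. Define $\bar q^\omega=\frac1s\sum_j q^\omega_j$ and $Q_S=\mathbb E_{\omega\sim\nu_S}[\bar q^\omega K]$. Given one root report $V$, admit a set $S$ of size $n$ that minimizes $Q_S(V)$.

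## 5 Impact of Inaccurate Distribution Learning

Our first theorem assumes nothing about how the attacker found its reports. If they displace benign clients, then they contain a model of $P$. All proofs are in the appendix.

**Theorem 1.** *Suppose Assumption 1 holds, $n\ge8s/\epsilon^4$, and the server uses Rule 1. Let $q_F=q^\omega_J$, where $\omega\sim\nu_H$ and $J$ is uniform on $[T]$. This is a randomized estimate computed from $F$ alone. For every $P\in\mathcal P$ and every $F$,*

$$\mathbb E\,\mathrm{err}\ \le\ \Pr_{X\sim P,\ q_F}\Big[\log\frac{p(X)}{q_F(X)}\le\log\frac kn+\frac{2R}s+4\log\frac3\epsilon\Big]+5\epsilon .$$

An estimate computed from $W$ can rarely beat $\widetilde P$ by much. This gives the upper half of our main result.

**Theorem 2.** *Let $(P,W)$ have any joint law with $P\in\mathcal P$.*

*(a) Under the conditions of Theorem 1, every attack satisfies*

$$\mathbb E\,\mathrm{err}\le\Psi\Big(\log\frac kn+\frac{2R}s+5\log\frac3\epsilon\Big)+6\epsilon .$$

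*(b) If the attacker draws its reports i.i.d. from $\widetilde P$, then every admission rule, even one that knows $(P,W)$, satisfies*

$$\mathbb E\,\mathrm{err}\ge\Psi\Big(\log\frac kn-\log\frac1\epsilon\Big)-\epsilon .$$

The two bounds differ by $7\epsilon$ in value and by $2R/s+O(\log(1/\epsilon))$ in the argument of $\Psi$. The numbers of benign and root reports required do not depend on $k$. Up to this slack, one rule is optimal for all kinds of attacker knowledge at once. Simulating benign clients from $\widetilde P$, as in [1], is likewise an optimal way to gain admission.

The coefficient 1 in front of $\log(k/n)$ is the main difficulty. Training one model on each group of $s$ clients and taking a union bound would cost $s\log k$. Recursion (1) spreads this cost over the $s$ members of the group.

For product distributions, the root dataset can be reduced to one report, and the number of fake clients admitted can be independent of $n$.

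**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $u\le d$, and the server uses Rule 2. Say that the rule fails if it admits at least $f$ fake clients.*

*(a) For every $P\in\mathcal P$ and every $F$, if the rule fails with probability at least $2\delta$, then the distribution $Q_HK$, which is computed from $F$ alone, satisfies*

$$\mathrm{KL}(P\,\|\,Q_HK)\le\log(k/n)+2\Delta .$$

*(b) For every law of $(P,W)$ with $P\in\mathcal P$ and every attack, the rule fails with probability at most $\Psi\big(\log(k/n)+\Delta+\log(1/\delta)\big)+2\delta$.*

Above the threshold, learning fails along with admission. The next theorem needs neither assumption.

**Theorem 4.** *Suppose the server's only trusted observation is one report $V\sim P$, and each benign client holds any fixed number of samples from $P$. For every interactive protocol there is an attack with the following property. For every function $g(P)\in[0,1]$, every estimate $\widehat g$ produced by the server, and every $\delta\in(0,1)$,*

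$$\mathbb E(\widehat g-g(P))^2\ \ge\ \mathbb E\,\mathrm{Var}\big(g(P)\mid W,V\big)-2\sqrt\delta-4\big(1-\Psi(\log(\delta k/n))\big).$$

Together, the last two theorems locate a phase transition exactly.

**Corollary 5.** *Let $(\theta_j,W_j)_{j\le d}$ be i.i.d. from a fixed law, where $\theta_j$ is a distribution on $\Sigma$. Let $P=\bigotimes_j\theta_j$, $W=(W_j)_j$ and*

$$C=\mathbb E\,\mathrm{KL}\big(\theta_1\,\|\,\mathbb E[\theta_1\mid W_1]\big).$$

*Suppose the server has one root report $V$. Let $d,n\to\infty$ with $\log n=o(d)$ and $\frac1d\log(k/n)\to\rho$. Fix $y\in\Sigma$.*

*(a) If $\rho<C$, then with probability tending to one, Rule 2 admits fewer than $s$ fake clients, where $s$ depends only on $C-\rho$ and $|\Sigma|$. The server estimates $\theta_1(y)$ with mean squared error tending to zero. Both statements hold uniformly over attacks.*

*(b) If $\rho>C$, then for every protocol some attack forces a mean squared error of at least $\mathbb E\,\mathrm{Var}(\theta_1(y)\mid W,V)-o(1)$.*

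## 6 Examples and an Efficient Rule

### 6.1 Binary reports

Let each coordinate of a report be a bit, with the $d$ biases independent and uniform on $[0,1]$.

**Impact of the attacker's data.** Suppose the attacker has seen $m$ genuine reports. Let $h$ be the binary entropy, so that $\int_0^1h=1/2$. Then

$$\frac1{3(m+2)}\ \le\ C=\frac1{m+1}\sum_{j=1}^{m+1}h\Big(\frac j{m+2}\Big)-\frac12\ \le\ \frac1{2(m+1)} .$$

The lower bound follows from Pinsker's inequality and the mean posterior variance $1/(6(m+2))$. The upper bound is the trapezoid rule for the concave function $h$. For fixed $m$, the attacker therefore needs $e^{\Theta(d/(m+1))}$ identities per benign client. As $\rho$ crosses $C$, the best mean squared error jumps from $o(1)$ to at least $1/(6(m+3))-o(1)$.

**Impact of broadcasting.** Suppose the server publishes the coordinate-wise average of $m\ge d$ earlier reports before admission. This average is a sufficient statistic, so $\mathbb E\,\iota\le1/2$. Since $\Pr[\iota<-t]\le e^{-t}$, Markov's inequality gives $\Psi(t)\ge1-3/(2t)$ for $t>0$. By Theorem 2(b), a constant ratio $k/n$, independent of $d$, now forces $\mathbb E\,\mathrm{err}\ge0.9$. One accurate broadcast reduces the cost of the attack from exponential to constant.

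### 6.2 A polynomial-time rule for gradients

In this subsection reports lie in $\mathbb R^d$, and the server has two root reports $V_1,V_2$. It need not know $n$, and it may admit any number of clients.

**Assumption 3.** *Given a vector $\mu$ and the fake reports, the benign and root reports are independent, and each satisfies $\mathbb E\,e^{\langle v,X-\mu\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. With probability at least $1-\delta$, all of them satisfy $\|X-\mu\|^2\le D$. The server knows $\sigma$ and $D$.*

Put $L=\log(2(N+2)^2/\delta)$ and $\eta=\sigma\sqrt{2L/D}$.

**Rule 3.** Compute $G_{ij}=\langle x_i-V_1,\,x_j-V_2\rangle/D$. Discard every $j$ with $G_{jj}>1+3\eta$. Admit a remaining $i$ if $G_{ij}\le5\eta$ for every other remaining $j$.

**Theorem 6.** *Rule 3 takes $O(N^2d)$ arithmetic operations.*

*(a) Suppose Assumption 3 holds and $\eta\le1/6$. With probability at least $1-2\delta$, every benign client is admitted, and the average of any $t$ admitted reports is within squared distance $D(1/t+9\eta)$ of $\mu$.*

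*(b) Suppose genuine reports are $\mathcal N(\mu,I)$ and, given $W$, the mean $\mu$ is Gaussian with covariance $I/m$, where $m\ge1$. Let $\xi\in(0,1]$ and $d\ge(72m/\xi)^2L$. Take $\sigma=1$ and $D=d+4\sqrt{dL}$. With probability at least $1-3\delta$, every benign client and fewer than $(1+\xi)m$ fake clients are admitted.*

In (b), $m$ is the number of reports the attacker has seen plus the precision of its Gaussian prior. An attacker can always submit the genuine reports it holds. Under a weak prior, the rule allows it little more than that.

## 7 Conclusion

Against the admission rules given here, an attacker must learn the benign distribution. Multiplying its identities by $e$ compensates for only one nat of log-loss, and this rate cannot be improved.

Several restrictions remain. Rules 1 and 2 need the number of benign clients and a correct model class, and they are not computationally efficient. Our single-report guarantee needs independent coordinates. All three rules assume that admission closes before training starts and that admitted identities cannot be stolen. We do not know whether the sharp threshold can be reached in polynomial time.

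# Appendix

## A Proof of Theorems 1 and 2

Until the proof of Theorem 2, we fix $P$, $H$ and $F$.

### A.1 Preliminaries

Say that $q_j$ *misses* $x$ if $q_j(x)<c_b\,p(x)$.

**Lemma 1.** *For arbitrary batches of size $b$, fewer than $s$ of the batches $A_j$ contain a report missed by $q_j$.*

*Proof.* Suppose distinct batches $j_1,\dots,j_s$ contain missed reports $y_1,\dots,y_s$. In (1), keep only the term of $y_l$ at step $j_l$, and only the term $1-\lambda$ at every other step. Since $(1-\lambda)^T=(1+s/T)^{-T}\ge e^{-s}$, Assumption 1 gives

$$1=\int dw_{T+1}\ \ge\ e^{-s}\Big(\frac\lambda b\Big)^se^{-R}\prod_{l=1}^s\frac{p(y_l)}{q_{j_l}(y_l)}\ >\ \Big(\frac{\lambda e^{-1-R/s}}{b\,c_b}\Big)^s=1,$$

a contradiction. ∎

### A.2 Rejected benign reports are predictable

**Lemma 2.** *With the parameters of Rule 1, for every pool of reports and every $S$ of size $n$,*

$$\frac{|H\setminus S|}n\le\mathbb E_{\omega\sim\nu_S}\,\frac1{nT}\sum_{i\in H}\sum_{j=1}^T\mathbf 1\{q^\omega_j(x_i)\ge c_b\,p(x_i)\}+2\epsilon .$$

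*Proof.* Let $B_j$ count the indices outside $S$ whose reports $q_j^\omega$ misses. Condition on the earlier batches. If $B_j\ge\epsilon n$, then batch $j$ contains a missed report with probability

$$1-(1-B_j/k)^b\ge1-e^{-1}\ge1/2 .$$

Lemma 1 therefore gives $\frac1T\sum_j\nu_S(B_j\ge\epsilon n)\le2s/T=\epsilon$. For each $j$,

$$|H\setminus S|\le\#\{i\in H:q_j^\omega(x_i)\ge c_b\,p(x_i)\}+\min(n,B_j).$$

Average over $j$ and $\omega$. The last term has mean at most $2\epsilon n$. ∎

### A.3 From benign reports to root reports

**Lemma 3.** *Let $D_\omega=\frac1n\sum_{i\in H}\phi_\omega(x_i)-\frac1r\sum_l\phi_\omega(V_l)$. If $n\ge r$, then any data-dependent set $\widehat S$ of size $n$ satisfies $\mathbb E\,\mathbb E_{\omega\sim\nu_{\widehat S}}D_\omega\le\epsilon$.*

*Proof.* Put $z=2\epsilon r\le n$. Fix $\omega$, and let $\ell(\omega)$ be the number of its entries that lie in $H$. Condition on $\widehat p$ and on the benign reports indexed by $\omega$.

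Then $\phi_\omega$ is a fixed function with values in $[0,1]$. The other benign reports and the $V_l$ are i.i.d. from $P$. Center every term of $D_\omega$ at $\mathbb E_P\phi_\omega$. The conditioned terms contribute at most $\ell(\omega)/n$. Applying Hoeffding's lemma to the rest gives

$$\mathbb E\,e^{zD_\omega}\le\exp\Big(\frac{z\ell(\omega)}n+\frac{z^2}{8n}+\frac{z^2}{8r}\Big)\le\exp\big(\ell(\omega)+\epsilon^2r\big).$$

Under $\nu$, the count $\ell(\omega)$ is binomial with mean at most $\kappa$. Hence $\mathbb E_\nu e^{\ell(\omega)}\le e^{(e-1)\kappa}$. By Jensen's inequality and (2),

$$z\,\mathbb E\,\mathbb E_{\nu_{\widehat S}}D_\omega\le\log\big(e^\kappa\,\mathbb E_\nu\,\mathbb E\,e^{zD_\omega}\big)\le e\kappa+\epsilon^2r .$$

Since $k/(\epsilon n)\ge4$, we have $b\le1.25\,k/(\epsilon n)$ and $\kappa\le2.5\,s/\epsilon^2$. Thus $e\kappa\le7s/\epsilon^2=\epsilon^2r$. Dividing by $z$ proves the claim. ∎

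### A.4 The expected error

*Proof of Theorem 1.* The estimate $\widehat p$ is independent of the benign reports. By Markov's inequality, $\Pr[\widehat p(x_i)>p(x_i)/\epsilon]\le\epsilon$ for each $i\in H$. Outside this event, $q^\omega_j(x_i)\ge c_b\,p(x_i)$ implies $q^\omega_j(x_i)\ge\epsilon c_b\,\widehat p(x_i)$. Lemmas 2 and 3 and the choice of $\widehat S$ now give

$$\mathbb E\,\mathrm{err}\le\mathbb E\,\mathbb E_{\nu_{\widehat S}}\frac1n\sum_{i\in H}\phi_\omega(x_i)+3\epsilon\le\mathbb E\,\mathrm{score}(\widehat S)+4\epsilon\le\mathbb E\,\mathrm{score}(H)+4\epsilon .$$

Moreover, $\mathbb E\,\mathrm{score}(H)=\Pr[q_F(X)\ge\epsilon c_b\,\widehat p(X)]$ for a fresh $X\sim P$.

In the run that produces $\widehat p$, the $j$th root report is independent of the $j$th predictor. Lemma 1 with batches of size one therefore gives $\Pr[\widehat p(X)<c_1p(X)]\le s/T=\epsilon/2$. It follows that

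$$\mathbb E\,\mathrm{score}(H)\le\Pr[q_F(X)\ge\epsilon c_bc_1\,p(X)]+\epsilon/2 .$$

Finally, $\lambda=\epsilon/(2+\epsilon)\ge0.4\,\epsilon$, so

$$\frac1{\epsilon c_bc_1}=\frac{b\,e^{2+2R/s}}{\epsilon\lambda^2}\le\frac kn\,e^{2R/s}\Big(\frac3\epsilon\Big)^4. \qquad ∎$$

*Proof of Theorem 2.* (a) Average Theorem 1 over $(P,H,F)$. Given $W$ and $q_F$, a fresh report $X$ has law $\widetilde P$. Thus $\Pr[q_F(X)>\widetilde p(X)/\epsilon]\le\epsilon$. Outside this event, $\iota\le\log(p(X)/q_F(X))+\log(1/\epsilon)$, which proves the bound.

(b) Condition on $(P,W)$. Almost surely $P\ll\widetilde P$. The pool is a uniform shuffle of $n$ draws from $P$ and $k$ draws from $\widetilde P$.

Follow one benign client, with report $X$. Let $\Pr'$ be the law obtained by drawing $X$ from $\widetilde P$ instead. Under $\Pr'$, this client is exchangeable with the $k$ fake ones, so it is admitted with probability at most $n/(k+1)$. A change of measure gives

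$$\Pr\big[\text{admitted},\ p(X)\le(\epsilon k/n)\,\widetilde p(X)\big]\le(\epsilon k/n)\,{\Pr}'[\text{admitted}]\le\epsilon .$$

Averaging over $(P,W)$, we get $1-\mathbb E\,\mathrm{err}=\Pr[\text{admitted}]\le1-\Psi(\log(\epsilon k/n))+\epsilon$. ∎

## B Proof of Theorem 3

### B.1 Smoothing a weak predictor

We use the following case of [19, Corollary 1.11]. Let $P$ be a product measure on a finite space. Let $\mathsf T$ be the operator that resamples each coordinate from its marginal, independently with probability $1-e^{-t}$. If $0<\alpha<1$ and $e^t\ge(1+\alpha)/(1-\alpha)$, then $\|\mathsf Tg\|_{-\alpha}\ge\|g\|_\alpha$ for every positive $g$, where $\|g\|_\beta=(\mathbb E_Pg^\beta)^{1/\beta}$.

The resampling probability $\gamma$ meets this condition with equality. Letting $g$ decrease to an indicator $\mathbf 1_A$ gives

$$\mathbb E_P(\mathsf T\mathbf 1_A)^{-\alpha}\le1/P(A). \tag{3}$$

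**Lemma 4.** *Let $P$ be a product distribution, $q$ any distribution, and $c>0$. Suppose the set $A=\{x:q(x)\ge c\,p(x)\}$ has $P(A)\ge e^{-u}$. Then*

$$P\big\{x:qK(x)<c\,e^{-6a\sqrt{du}}p(x)\big\}\le e^{-u},\qquad \mathrm{KL}(P\|qK)\le\log\frac1c+4a\sqrt{du}.$$

*Proof.* Let $U\subset[d]$ contain each coordinate independently with probability $\gamma$. Fix $x$ with $p(x)>0$, and put $g_U=P(X\in A\mid X_{U^c}=x_{U^c})$. Then $\mathbb E_Ug_U=\mathsf T\mathbf 1_A(x)$.

The marginal of $q$ at $x_{U^c}$ is at least $c\,P(X_{U^c}=x_{U^c})\,g_U\ge c\,p(x)g_U$. Hence

$$qK(x)\ge c\,p(x)\,\mathbb E_U\big[|\Sigma|^{-|U|}g_U\big].$$

Note that $g_U\le1$ and $|\Sigma|^{1/(a-1)}=e$. Hölder's inequality with exponents $a$ and $a/(a-1)$ gives

$$\mathsf T\mathbf 1_A(x)\le\mathbb E_Ug_U^{1/a}\le\big(\mathbb E_U|\Sigma|^{-|U|}g_U\big)^{1/a}\big(\mathbb E_Ue^{|U|}\big)^{1-1/a}\le\Big(\frac{qK(x)}{c\,p(x)}\Big)^{1/a}e^{4\alpha d}.$$

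Here we used $\mathbb E_Ue^{|U|}\le e^{(e-1)\gamma d}\le e^{4\alpha d}$. By (3) and $4\alpha^2d=u$,

$$\mathbb E_P\Big(\frac{c\,p(X)}{qK(X)}\Big)^{\alpha/a}\le\frac{e^{u}}{P(A)}\le e^{2u}.$$

Since $ua/\alpha=2a\sqrt{du}$, Markov's inequality gives the first claim and Jensen's inequality gives the second. ∎

### B.2 Any $f$ benign reports predict the root report

Fix $P$, $H$ and $F$. The admitted set depends on $V$, so the next bound has to hold for all candidate sets at once.

**Lemma 5.** *With probability at least $1-\delta$, every $S$ with $|S|=n$ and $|H\setminus S|\ge f$ satisfies $Q_S(V)\ge(n/k)e^{-\Delta}p(V)$.*

*Proof.* Here $T=s$, $\lambda=1/2$ and $b\le1.5\,k/n$. So $\kappa\le2s$ and $c_b\ge(n/k)e^{-R/s}/(3e)$. Call $\omega$ *regular* if every batch contains a benign index that appears in no earlier batch.

*Step 1: regular arrays have enough mass.* Let $\ell=|H\setminus S|\ge f$. An array is regular if each batch has exactly one benign entry and these entries are distinct. Thus

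$$\nu_S(\text{regular})\ge\frac{\ell!}{(\ell-s)!}\Big(\frac bk\Big)^s\Big(1-\frac\ell k\Big)^{s(b-1)}\ge\Big(\frac fe\Big)^sn^{-s}e^{-2s}=:\beta .$$

We used $\ell/k\le1/2$ and $\ell(b-1)/k\le1$. By the definition of $u$,

$$(s+1)e^{-u}/\delta=\beta e^{-2s}/2. \tag{4}$$

*Step 2: a fixed regular array predicts $V$.* Fix a regular $\omega$, and choose a new benign index $i_j$ in each batch $j$. Let $\Gamma_j=\{x:q^\omega_j(x)\ge c_b\,p(x)\}$. By Lemma 1, $x_{i_j}\in\Gamma_j$ for some $j$.

The report $x_{i_j}$ is independent of $\Gamma_j$. So for each $j$,

$$\Pr[x_{i_j}\in\Gamma_j,\ P(\Gamma_j)<e^{-u}]\le e^{-u}.$$

Except with probability $se^{-u}$, some $j$ therefore has $P(\Gamma_j)\ge e^{-u}$. On that set $\Gamma_j$ we have $\bar q^\omega\ge(c_b/s)p$. The report $V$ is independent of the pool, so Lemma 4 applies. We conclude that

$$\bar q^\omega K(V)\ge(c_b/s)\,e^{-6a\sqrt{du}}\,p(V) \tag{5}$$

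holds except with probability $(s+1)e^{-u}$.

*Step 3: all sets at once.* Call $\omega$ *bad* if it is regular and violates (5). By Step 2, Markov's inequality and (4), with probability at least $1-\delta$ we have $\nu(\text{bad})\le\beta e^{-2s}/2$. On this event, (2) gives $\nu_S(\text{bad})\le\beta/2$ for every $S$.

By Step 1, every $S$ in the statement then puts $\nu_S$-mass at least $\beta/2$ on arrays that satisfy (5). Hence

$$Q_S(V)\ge\frac\beta{6es}\cdot\frac nk\,e^{-R/s-6a\sqrt{du}}\,p(V).$$

By (4) and $\delta\le1/2$, we have $\beta/(6es)\ge e^{-u}$. Since $u\le a\sqrt{du}$, the lemma follows. ∎

### B.3 The failure probability

*Proof of Theorem 3.* The rule guarantees $Q_{\widehat S}(V)\le Q_H(V)$, and failure means $|H\setminus\widehat S|\ge f$. Lemma 5 gives

$$\Pr[\text{failure}]\le\delta+P\big\{x:Q_H(x)\ge(n/k)e^{-\Delta}p(x)\big\}. \tag{6}$$

If the left side is at least $2\delta$, the set on the right has measure at least $\delta\ge e^{-u}$. The second claim of Lemma 4 then proves (a).

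For (b), average (6) over $(P,H,F)$. As in Theorem 2(a), $\Pr[Q_H(X)>\widetilde p(X)/\delta]\le\delta$. Outside this event, membership of $X$ in the set in (6) implies $\iota\le\log(k/n)+\Delta+\log(1/\delta)$. ∎

## C Proof of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Let $M=\lfloor k/n\rfloor+1\ge k/n$. The attacker draws $M-1$ distributions independently from the law of $P$ given $W$. It assigns each to a group of $n$ fake clients, who follow the protocol on samples from that distribution. Leftover identities follow the protocol on samples from $\widetilde P$.

List the $M$ groups, including the benign one, in uniformly random order. Call their distributions $P_1,\dots,P_M$, and let $J$ be the position of the benign group. Given $W$, the $P_j$ are i.i.d. and $J$ is uniform and independent of them. The root report is drawn from $P_J$. All groups act alike, so $\widehat g$ is conditionally independent of $J$ given $(W,P_1,\dots,P_M,V)$. We may assume $\widehat g\in[0,1]$.

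Let $\mathbb E_0$ refer to the law in which, given $W$, the report $V$ is instead drawn from $\widetilde P$ independently of the list. Put

$$\bar g=\mathbb E[g(P)\mid W,V],\qquad \Lambda_j=p_j(V)/\widetilde p(V),\qquad Y_j=\Lambda_j\,(g(P_j)-\bar g).$$

Summing over the values of $J$ gives

$$\mathbb E\big[(\widehat g-\bar g)(g(P)-\bar g)\big]=\mathbb E_0\Big[(\widehat g-\bar g)\frac1M\sum_jY_j\Big]\le\mathbb E_0\Big|\frac1M\sum_jY_j\Big| .$$

Under $\mathbb E_0$ and given $(W,V)$, each $\Lambda_j$ has mean one. By Bayes' rule, the $Y_j$ are i.i.d. with mean zero.

Split $Y_j$ according to whether $\Lambda_j\le\delta M$, and center both parts conditionally on $(W,V)$. The first part has variance at most $\delta M$, so its average has $L^1$ norm at most $\sqrt\delta$. The second part has $L^1$ norm at most

$$2\,\mathbb E_0[\Lambda_1\mathbf 1\{\Lambda_1>\delta M\}]=2\Pr[\iota>\log(\delta M)]\le2\big(1-\Psi(\log(\delta k/n))\big).$$

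The theorem now follows from $(\widehat g-g)^2\ge(g-\bar g)^2-2(\widehat g-\bar g)(g-\bar g)$. ∎

*Proof of Corollary 5.* Here $\widetilde P=\bigotimes_j\mathbb E[\theta_j\mid W_j]$. So $\iota$ is a sum of $d$ i.i.d. integrable terms of mean $C$, and $\iota/d\to C$ in probability. Take $\delta=1/d$.

For (a), use the class of all product distributions. Fix $s$ with $(|\Sigma|-1)\log(s+1)/s<C-\rho$, and take $f=s$. Then $u=o(d)$ and $\limsup\Delta/d<C-\rho$. The bound in Theorem 3(b) therefore tends to zero.

Estimate $\theta_1(y)$ by the frequency of $y$ in the first coordinate of the admitted reports. Unless the rule fails, this is within $s/n$ of the benign frequency, whose mean squared error is at most $1/(4n)$.

For (b), note that $\Psi(\log(\delta k/n))\to1$ and apply Theorem 4. ∎

## D Proof of Theorem 6

(a) For every report, including the two root reports, write $v_j=(x_j-\mu)/\sqrt D$. Given $\mu$ and $F$, a genuine report $i$ is independent of every other report $j$. The sub-Gaussian tail bound gives $\Pr[|\langle v_i,v_j\rangle|>\eta\|v_j\|]\le2e^{-L}$. By a union bound, with probability at least $1-2\delta$,

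$$\|v_i\|\le1\quad\text{and}\quad|\langle v_i,v_j\rangle|\le\eta\|v_j\|\qquad\text{for all genuine }i\text{ and all }j\ne i .$$

On this event, expanding $G_{ij}$ shows that for all $i,j\in[N]$,

$$|G_{ij}-\langle v_i,v_j\rangle|\le\eta(\|v_i\|+\|v_j\|+1).$$

In particular, no benign client is discarded. Any remaining $j$ satisfies $(\|v_j\|-\eta)^2\le1+4\eta+\eta^2$, so $\|v_j\|\le1+3\eta\le3/2$.

For benign $i$ and any other remaining $j$, we get $G_{ij}\le1.5\eta+3.5\eta=5\eta$. Thus every benign client is admitted.

For distinct admitted $i$ and $j$, we get $\langle v_i,v_j\rangle\le5\eta+4\eta=9\eta$. Also $\|v_i\|^2\le(1+3\eta)^2\le1+9\eta$. The average of $t$ such vectors therefore has squared norm at most $1/t+9\eta$.

(b) We use the bounds $\Pr[\chi^2_d\ge d+2\sqrt{dx}+2x]\le e^{-x}$ and $\Pr[\chi^2_d\le d-2\sqrt{dx}]\le e^{-x}$ from [23]. Put $\zeta=\sqrt{L/d}\le\xi/(72m)$. The first bound, with $x=L$, verifies Assumption 3. Also $\eta\le\sqrt2\,\zeta\le1/6$.

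Let $t=\lceil(1+\xi)m\rceil\le3m$. Suppose the event in (a) holds and $t$ fake clients are admitted. Then their average is within squared distance

$$d(1+4\zeta)\Big(\frac1t+13\zeta\Big)\le d\Big(\frac1t+18\zeta\Big)\le\frac dm\Big(1-\frac\xi4\Big)$$

of $\mu$.

Given $W$ and $F$, there are at most $k^t\le e^{3mL/2}$ such averages. Among balls of a given radius, the one centered at the posterior mean has the largest posterior mass. So each average is this close to $\mu$ with probability at most

$$\Pr[\chi_d^2\le(1-\xi/4)d]\le e^{-\xi^2d/64}\le e^{-81m^2L}.$$

A union bound shows that the total probability is at most $e^{-L}\le\delta$. ∎
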